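# A Sharp Depth Threshold for the Barren Plateau Theory of Matchgate Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss variance of a parametrized matchgate circuit is known for all input states and observables, provided that the circuit is an exact 2-design over the matchgate group. Layered circuits with uniformly random angles do not meet this condition at any finite depth. Here we remove it. We give an exact variance formula at every depth, and we prove that on $n$ qubits the design formula becomes accurate in relative error, for all states and observables, at $(4/\pi^2)n^2\ln n+O(n^2)$ layers. The leading constant is sharp. We then go beyond the variance. After $O(n^2\log(n/\varepsilon))$ layers, the density of the circuit with respect to the Haar measure lies between $1-\varepsilon$ and $1+\varepsilon$. Every even central moment and every tail probability of every loss then has its Haar value up to this factor, and the circuit is a relative-error matchgate design of all orders at once. This depth is optimal up to an absolute constant.

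*Introduction.* A variational quantum model has a barren plateau (BP) when the variance of its loss under random initialization is exponentially small [1]. Lie-algebraic methods determine this variance when the state or the observable belongs to the dynamical Lie algebra [2]. For matchgate circuits, Diaz, García-Martín, Kazi, Larocca and Cerezo obtained a formula for arbitrary states and observables [3]. Higher Haar moments have since become accessible through the matchgate commutant [4].

These formulas replace the circuit by a Haar-random group element. Justifying the replacement requires a *multiplicative* error bound, because the quantities involved can be exponentially small. Existing results do not provide one for the circuit in question. Finite-depth second moments have been analyzed for low-degree Majorana operators [5]. On a line, matchgate designs need at least linear depth [6], and brickworks of random matchgates need depth $\Omega(n^2/\log^2n)$ for their collision probability to converge [7]. Shallower constructions change the ensemble, using tailored angle distributions [8] or routed long-range rotations [9]. Recent mixing bounds for Kac's walk [10] concern all-to-all rotations and additive error.

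In this work we prove three results for the standard circuit with uniform angles. Theorem 1 expresses the variance at any depth through an exclusion process. Its mechanism is familiar from Pauli-path and Clifford-matchgate calculations [5,7,11], and it serves as our starting point. Theorem 2 locates the depth at which the formula of Ref. [3] becomes valid. Its closest antecedents are Lacoin's total-variation and separation cutoffs for continuous-time exclusion on a segment [12] and total-variation bounds for a systematic scan [13]. Neither distance bounds transition probabilities from above in relative error, as is needed here. Theorem 3 extends the multiplicative comparison from the variance to the entire distribution of the circuit.

*Background.* Let $n\ge2$, $N=2n$ and $d=2^n$. For a state $\rho$ and a Hermitian $O$, the loss is
$$\ell_{\boldsymbol\theta}(\rho,O)=\operatorname{Tr}[U(\boldsymbol\theta)\rho U^\dagger(\boldsymbol\theta)O].$$
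Let $c_1,\dots,c_N$ be the Jordan–Wigner Majoranas and $P=Z^{\otimes n}$. The gates are $g_k(\theta)=e^{-i\theta H_k}$ with $H_k=-ic_kc_{k+1}$, so that $H_{2j-1}=Z_j$ and $H_{2j}=X_jX_{j+1}$. They generate $G\simeq\mathrm{Spin}(N)$. All angles are independent and uniform on $[0,2\pi]$. A *layer* applies all gates with odd $k$ and then all gates with even $k$. We write $\mu_L$ for the law of $L$ layers, $\operatorname{Var}_L$ for the corresponding loss variance, and $\mu$ for the Haar measure on $G$.

For $S\subseteq[N]=\{1,\dots,N\}$ with complement $\bar S$, let $c^S$ be the ordered product of the Majoranas in $S$. Let $M_S$ be the orthogonal projection of a Hermitian operator $M$ onto the span of $c^S$, and define
$$\mathcal P_S(M)=\operatorname{Tr}[M_S^2],\qquad \mathcal C_S(M)=i^{|S|\bmod2}\operatorname{Tr}[PM_SM_{\bar S}].$$
Their sums over $|S|=\kappa$ are the purity $\mathcal P_\kappa$ and coherence $\mathcal C_\kappa$ of Ref. [3]. Theorem 1 of that work states that an exact 2-design over $G$ has variance
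$$\operatorname{Var}_\infty=\sum_{\kappa=1}^{N-1}\frac{\mathcal P_\kappa(\rho)\mathcal P_\kappa(O)+\mathcal C_\kappa(\rho)\mathcal C_\kappa(O)}{\binom N\kappa}.\tag{1}$$

Each circuit defines a random permutation of $[N]$: independently replace every gate $g_k$ by the transposition $s_k=(k\ k{+}1)$ or by the identity, with equal probabilities. Let $K(S,T)$ be the probability that this permutation maps $S$ to $T$, written $K_L$ for $L$ layers. The two half-layers correspond to
$$Q_o=\prod_{k\text{ odd}}\frac{1+s_k}2,\qquad Q_e=\prod_{k\text{ even}}\frac{1+s_k}2.$$
For functions on $G$, set $(\Pi_kf)(U)=\mathbb E_\theta f(g_k(\theta)U)$, and let $\Pi_o,\Pi_e$ be the products over odd and even $k$. One layer acts as $W=\Pi_o\Pi_e$. The Haar average is denoted by $\Pi_G$, and $L^q$ norms refer to $\mu$. Finally, put $\lambda=\cos(\pi/N)$.

*Results.* Two estimates drive our analysis. All proofs are in the Supplemental Information (SI).

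**Lemma 1.** *For $1\le m\le n$, in the irreducible unitary representation $(N-m,m)$ of the symmetric group,*
$$\|Q_eQ_o\|\le\cos^m\!\Big(\frac{\pi}{N+2m-2}\Big).$$

Thus $m$ interacting excitations relax at least as fast as $m$ independent ones on a slightly longer chain. The second estimate covers all representations of $G$ together.

**Lemma 2.** *For every $q\ge2$, both $W$ and $W^*$ are contractions from $L^q$ to $L^{q/(1-n^{-2})}$. Moreover, $\|W-\Pi_G\|_{2\to2}\le\lambda$.*

We now state the variance formula.

**Theorem 1.** *Consider any sequence of gates in which every generator occurs at least once. The loss has mean $(\operatorname{Tr}O+\operatorname{Tr}[P\rho]\operatorname{Tr}[PO])/d$, which is its Haar mean, and variance*
$$\operatorname{Var}_{\boldsymbol\theta}[\ell_{\boldsymbol\theta}]=\sum_{\kappa=1}^{N-1}\ \sum_{|S|=|T|=\kappa}K(S,T)\big[\mathcal P_S(\rho)\mathcal P_T(O)+\mathcal C_S(\rho)\mathcal C_T(O)\big].\tag{2}$$

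Equation (1) results from replacing $K(S,T)$ by $\binom N\kappa^{-1}$. To measure the error of this replacement, let $\Delta_L$ be the smallest number such that
$$|\operatorname{Var}_L-\operatorname{Var}_\infty|\le\Delta_L\operatorname{Var}_\infty\quad\text{for all }\rho,O.$$

**Theorem 2.** *For every $L\ge1$,*
$$n\lambda^{2L}\le\Delta_L\le\sum_{m=1}^n\binom Nm\cos^{m(2L-1)}\!\Big(\frac\pi{N+2m-2}\Big).\tag{3}$$
*For $0<\varepsilon\le1$, the bound $\Delta_L\le\varepsilon$ requires $L\ge(4n^2/\pi^2-1)\ln(n/\varepsilon)$, and it holds whenever*
$$L\ge\frac{4n^2}{\pi^2}\Big(\ln n+4\ln\frac{81}\varepsilon\Big)+\frac12.$$

At fixed accuracy, the threshold is therefore $(4/\pi^2)n^2\ln n+O(n^2)$. The plateau itself appears earlier.

**Corollary 1.** *For all $L\ge1$, $\rho$ and $O$,*
$$\operatorname{Var}_L\le\exp\!\big(2n\,e^{-\pi^2(2L-1)/(32n^2)}\big)\operatorname{Var}_\infty.$$
*In particular, if $\operatorname{Var}_\infty=O(b^{-n})$ with $b>1$, there is a BP at all depths $L\ge C_bn^2$, where $C_b$ depends only on $b$.*

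The variance does not determine the typical size of a loss or the probability of a rare value. Our last theorem controls these as well.

**Theorem 3.** *Let $0<\varepsilon\le1$ and*
$$L\ge3n^2\ln n+\frac{4n^2}{\pi^2}\ln\frac7\varepsilon+2n+4.\tag{4}$$
*Then $(1-\varepsilon)\mu\le\mu_L\le(1+\varepsilon)\mu$ as measures on $G$.*

**Corollary 2.** *Under (4), for all $\rho$, $O$ and measurable $F\ge0$, the average of $F(\ell_{\boldsymbol\theta})$ lies within a factor $1\pm\varepsilon$ of its Haar value. The least depth with this property is $\Theta(n^2\log(n/\varepsilon))$. Under (4), the circuit is also a relative-error $\varepsilon$-approximate $t$-design over $G$ for every $t$.*

The coefficient $4/\pi^2$ of $n^2\ln(1/\varepsilon)$ in (4) is optimal, by Theorem 2.

*Illustrative examples.* Take $\rho=|0\rangle\langle0|^{\otimes n}$ and $O=Z_1\cdots Z_{\lfloor n/2\rfloor}$. Reference [3] finds $\operatorname{Var}_\infty=\Theta(2^{-n})$ for this pair. In the SI we show that
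$$\operatorname{Var}_L\ge e^{-C\sqrt L}\tag{5}$$
for an absolute constant $C$. The variance is thus at least inverse polynomial up to depth $O(\log^2n)$, and it is not exponentially small at any depth $o(n^2)$. The order $n^2$ in Corollary 1 cannot be reduced.

Next take $L=n^2$, the scaling used in the simulations of Ref. [3]. Theorem 2 gives $\Delta_L\ge(e^{-\pi^2/4}-o(1))n$. At this depth, the worst-case relative error of (1) diverges with the system size.

Finally take $\rho=O=|0\rangle\langle0|^{\otimes n}$. Under the Haar measure, this loss is distributed as a product of independent $\mathrm{Beta}(j,j)$ variables with $1\le j<n$ [7]. At depth (4), that law gives the probability of every event up to a factor $1\pm\varepsilon$, arbitrarily far into the tails.

*Discussion and Outlook.* The design assumption can now be replaced by explicit depths. The BPs predicted by (1) are present after $O(n^2)$ layers. The formula becomes uniformly accurate at $(4/\pi^2)n^2\ln n$ layers, and a constant multiple of that depth suffices for the whole distribution.

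We have not determined the best coefficient of $n^2\ln n$ in Theorem 3. Our bounds place it between $4/\pi^2$ and $3$. The proofs also rely on independent uniform angles, so shared parameters and narrow initializations remain open.

# Supplemental Information

## I. Preliminaries

We use three elementary facts. For orthogonal projections $A$ and $B$, the spectral radius of $AB$ is $\|AB\|^2$. By idempotence, $(AB)^L$ is a product of $2L-1$ factors, alternately $AB$ and $BA$. Finally, $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$.

The relation $U^\dagger c_aU=\sum_bR(U)_{ab}c_b$ defines the double cover $R:G\to\mathrm{SO}(N)$. It maps $g_k(\theta)$ to a rotation $R_k(2\theta)$ in the coordinate plane $(k,k+1)$.

Let $\Gamma=\{\pm c^S:|S|\text{ even}\}$, the preimage of the diagonal matrices. It is generated by the elements $c_jc_{j+1}=g_j(-\pi/2)$, and conjugation by any of these sends $H_k$ to $\pm H_k$. Hence left translation by $c_jc_{j+1}$ commutes with every $\Pi_k$ and is absorbed by $\Pi_j$. It follows that $W$ and $W^*$ are unchanged when composed on either side with the average over $\Gamma$. That average is a contraction on every $L^q$, so it suffices to prove our norm bounds for left $\Gamma$-invariant functions.

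These are the functions of the flag
$$0=V_0\subset V_1\subset\dots\subset V_N=\mathbb R^N,$$
where $V_k$ is the span of the first $k$ rows of $R(U)$. Under $\mu$, the flag is uniformly distributed. Given all its other members, $V_k$ is uniform among the subspaces between $V_{k-1}$ and $V_{k+1}$, and $\Pi_k$ averages over this choice. Thus $\Pi_o$ is conditional expectation given the even-dimensional members, and $\Pi_e$ is conditional expectation given the odd-dimensional ones.

## II. Proof of Lemma 1

We construct a positive test function. A comparison of magnons with free particles on a chain of modified length also appears in Ref. [14].

In Young's orthogonal form [15], the representation has an orthonormal basis $|y\rangle$ indexed by the second row of a standard tableau, that is, by $y_1<\dots<y_m\le N$ with $y_j\ge2j$. Regard the $y_j$ as particle positions. The projection $(1+s_k)/2$ fixes $|y\rangle$ if $\{k,k+1\}$ contains zero or two particles. If it contains only particle $j$, put $h=k-2j+2\ge1$. For $h=1$, the vector is annihilated. For $h\ge2$, the operator projects onto
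$$\sqrt{\tfrac{h+1}{2h}}\,|y_j=k\rangle+\sqrt{\tfrac{h-1}{2h}}\,|y_j=k+1\rangle.$$

Write vectors as $\sum_yF(y)\prod_j[(y_j-2j+1)(y_j-2j+2)]^{-1/2}|y\rangle$. In terms of $F$, a gate containing one particle gives zero if $h=1$. Otherwise it averages $F$ over $y_j=k$ and $y_j=k+1$, with weights $\frac{h+1}{2h}$ and $\frac{h-1}{2h}$. All matrix entries are nonnegative.

Put $N'=N+2m-2$ and $\omega=\pi/N'$, and define
$$u(x)=\cot\omega\,\sin\omega x-x\cos\omega x.$$
The series $z\cot z=1-2\sum_{i\ge1}\zeta(2i)(z/\pi)^{2i}$ gives
$$u(x)=\sin\omega x\sum_{i\ge1}e_i(x^{2i}-1)\qquad(1\le x<N'),\tag{S1}$$
with constants $e_i>0$. Since also $u(N')=N'$, we have $u(1)=0$ and $u>0$ on $(1,N']$. The addition formulas give
$$u(x\pm1)=\cos\omega\;u(x)\pm(x\pm1)\sin\omega\sin\omega x.\tag{S2}$$

**Supplemental Lemma 1.** *The function $u$ satisfies:*

*(a) $(1-p)u(x-1)+p\,u(x+1)\le\cos\omega\,u(x)$ for $2\le x\le N'-1$ and $p\le\frac{x-1}{2x}$;*

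*(b) $u(x-1)u(x+3)\le\cos^2\!\omega\,u(x)u(x+2)$ for $2\le x\le N'-3$;*

*(c) $u(N'-1)=\cos\omega\,u(N')$.*

*Proof.* Items (a) and (c) follow by substituting (S2). For (b), let $r(x)=\tan\omega\sin\omega x/u(x)$. By (S1), $(x^2-1)r(x)$ is decreasing, so $(x+3)r(x+2)\le(x-1)r(x)$. By (S2), the ratio of the two sides of (b) is
$$[1-(x-1)r(x)]\,[1+(x+3)r(x+2)].$$
The first factor is nonnegative because $u(x-1)\ge0$. The product is therefore at most $1-(x-1)^2r(x)^2\le1$. ∎

Define $F_o(y)=\prod_ju(k_j+2j-2)$, where $k_j$ is the odd element of $\{y_j-1,y_j\}$. Define $F_e$ in the same way with the even element. Then $F_o\ge0$ and $F_e>0$. We claim that, entrywise,
$$Q_oF_e\le\cos^m\!\omega\,F_o,\qquad Q_eF_o\le\cos^m\!\omega\,F_e.$$
The gates of a half-layer act on different particles, so we can check the factors gate by gate. Consider a gate $k$ whose leftmost particle is $j$, and put $x=k+2j-2\ge h$.

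- If the particle is alone and $h=1$, the resulting factor is zero.
- If it is alone and $h\ge2$, the factor is the left side of (a) with $p=\frac{h-1}{2h}\le\frac{x-1}{2x}$.
- If the gate contains two particles, their factor is the left side of (b).

Site $1$ is never occupied. The only particle that can lie outside all gates is therefore $y_m=N$ during an even half-layer, and (c) covers it. Each particle contributes a factor $\cos\omega$, which proves the claim.

Consequently $Q_eQ_oF_e\le\cos^{2m}\!\omega\,F_e$. Since the matrix is nonnegative and $F_e>0$, its spectral radius $\|Q_eQ_o\|^2$ is at most $\cos^{2m}\!\omega$. ∎

## III. Proof of Lemma 2

We iterate a classical geometric inequality along the flag, in the spirit of Ref. [17]. Even/odd factorization of entropy, and its duality with norm inequalities, are established methods [18]. Related comparisons of spectral gaps with few-particle gaps appear in Ref. [19].

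### A. Lines and planes

Let $\xi\subset\eta$ be a uniformly random pair consisting of a line and a plane through the origin of $\mathbb R^m$, with $m\ge3$. The Busemann–Straus–Grinberg inequality [16] states that every bounded Borel set $A\subset\mathbb R^m$ satisfies
$$\mathbb E\big[\operatorname{vol}_2(A\cap\eta)^m\big]\le\pi^m\big(\operatorname{vol}_m(A)/\operatorname{vol}_m(B)\big)^2,$$
where $B$ is the unit ball. For a bounded function $g\ge0$ of the line, apply it to the star-shaped set with radial function $\sqrt g$. Polar coordinates give
$$\big\|\mathbb E[g(\xi)\mid\eta]\big\|_m\le\|g\|_{m/2}.\tag{S3}$$
This also holds trivially for $m=2$.

For a probability density $f$ of $(\xi,\eta)$, write $D(\xi,\eta)=\mathbb E[f\ln f]$. Define $D(\xi)$ and $D(\eta)$ from the marginals, and put $D(\xi|\eta)=D(\xi,\eta)-D(\eta)$, and likewise $D(\eta|\xi)$. All densities in this section are bounded and bounded away from zero. We use the Gibbs inequality $\mathbb E[f\ln g]\le\mathbb E[f\ln f]+\ln\mathbb Eg$.

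**Supplemental Lemma 2.** *Let $m\ge2$. For every such density,*
$$D(\xi)\le D(\eta|\xi)+(m-1)D(\xi|\eta).\tag{S4}$$
*For a real mean-zero $F(\xi,\eta)\in L^2$, put $a=\|\mathbb E[F|\xi]\|_2$, $a'=\|F-\mathbb E[F|\xi]\|_2$ and $b=\|F-\mathbb E[F|\eta]\|_2$. Then*
$$\sqrt m\,a\le\sqrt{m-2}\,a'+\sqrt{2(m-1)}\,b.\tag{S5}$$

*Proof.* Let $f_1(\xi)$ and $f_2(\eta)$ be the marginals. Hölder's inequality and (S3) give $\mathbb E[f_1^{2/m}f_2^{1-1/m}]\le1$. The Gibbs inequality then yields
$$\tfrac2mD(\xi)+\big(1-\tfrac1m\big)D(\eta)\le D(\xi,\eta),$$
which rearranges to (S4).

Next apply (S3) to $1+tg$, with $g$ bounded and of mean zero. The terms of order $t^2$ give
$$(m-1)\|\mathbb E[g|\eta]\|_2^2\le(m/2-1)\|g\|_2^2.$$
Hence the $L^2$ angle between a mean-zero function of $\xi$ and a function of $\eta$ is at least $\chi\in(0,\pi/2]$, where $\cos^2\chi=\frac{m-2}{2(m-1)}$.

If either conditional expectation of $F$ vanishes, (S5) is immediate. Otherwise, let $\chi_1,\chi_2\in[0,\pi/2]$ be the angles from $F$ to $\mathbb E[F|\xi]$ and to $\mathbb E[F|\eta]$. The triangle inequality gives $\chi_1+\chi_2\ge\chi$. Therefore
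$$b=\|F\|_2\sin\chi_2\ge\|F\|_2\sin(\chi-\chi_1)=a\sin\chi-a'\cos\chi,$$
which is (S5). ∎

### B. The $L^q$ bound

Let $f$ be a density on flags. For $I\subseteq[N]$, let $D(I)$ be the relative entropy of the marginal of $V_I=(V_i)_{i\in I}$, and put $D(k|I)=D(I\cup\{k\})-D(I)$. Write $D=D([N])$ and
$$a_k=D(k\,|\,[k-1]),\qquad b_k=D(k\,|\,[k-1]\cup\{k+1\}).$$
Under $\mu$ and given $V_{[k-1]}$, the pair $V_k/V_{k-1}\subset V_{k+1}/V_{k-1}$ is a uniform line and plane in dimension $m=N-k+1$. Applying (S4) conditionally and averaging gives $a_k\le a_{k+1}+(N-k)b_k$. Since $a_N=0$,
$$D=\sum_{k<N}a_k=\sum_{k<N}k(a_k-a_{k+1})\le\sum_{k<N}k(N-k)b_k\le n^2\sum_{k<N}b_k.\tag{S6}$$

Once $V_{k-1}$ and $V_{k+1}$ are given, further conditioning does not change the reference law of $V_k$. By convexity of relative entropy, it can only increase $D(k|I)$. Let $I_e$ and $I_o$ be the sets of even and odd indices. The chain rule gives
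$$\sum_{k\text{ odd}}b_k\le\sum_{k\text{ odd}}D(k\,|\,[k-1]\cup I_e)=D-D(I_e).\tag{S7}$$
The even terms similarly sum to at most $D-D(I_o)$. Together with (S6), this proves
$$D(I_e)+D(I_o)\le pD,\qquad p=2-n^{-2}.$$

Now let $g(V_{I_e})$ and $h(V_{I_o})$ be positive, bounded, and bounded away from zero. Take $f=gh/\mathbb E[gh]$. Applying the Gibbs inequality to its two marginals, with $g^p$ and $h^p$, gives
$$\ln\mathbb E[gh]=\mathbb E[f\ln g]+\mathbb E[f\ln h]-D\le\ln\big(\|g\|_p\|h\|_p\big)+\frac{D(I_e)+D(I_o)}p-D.$$
Thus $\mathbb E[gh]\le\|g\|_p\|h\|_p$, and this extends to all nonnegative $g,h\in L^p$ by approximation.

It follows that $|\langle\Pi_of_1,\Pi_ef_2\rangle|\le\|f_1\|_p\|f_2\|_p$ for all functions $f_1,f_2$ of the flag. By duality, $W$ and $W^*$ are contractions from $L^p$ to $L^{p/(p-1)}$. For $q\ge2$, Jensen's inequality $|Wf|^{q/p}\le W|f|^{q/p}$ extends this to $L^q\to L^{q/(p-1)}$, and likewise for $W^*$. This is the first assertion.

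### C. The $L^2$ bound

Let $f$ be a real mean-zero function of the flag. Define $\alpha_k^2$ and $\beta_k^2$ in the same way as $a_k$ and $b_k$, with $\|\mathbb E[f|V_I]\|_2^2$ in place of $D(I)$. Then $\|f\|_2^2=\sum_k\alpha_k^2$.

If $k\notin I$ and $V_I$ determines $V_{k\pm1}$, the increment from adding $k$ to $I$ equals $\|\mathbb E[f-\Pi_kf\mid V_{I\cup\{k\}}]\|_2^2$. This increases with $I$. The argument for (S7) therefore gives
$$\sum_k\beta_k^2\le\|f-\Pi_of\|_2^2+\|f-\Pi_ef\|_2^2.\tag{S8}$$

Apply (S5), conditionally on $V_{[k-1]}$, to $F=\mathbb E[f|V_{[k+1]}]-\mathbb E[f|V_{[k-1]}]$. With $x_k=\sqrt{(N-k+1)(N-k)}\,\alpha_k$, Minkowski's inequality gives
$$x_k\le x_{k+1}+\sqrt2\,(N-k)\beta_k,\qquad x_N=0.$$
Choose $\psi\in\mathbb R^N$ with $\sum_k\psi_k=0$ and $\psi_k-\psi_{k+1}=\sqrt2\beta_k$. Summing the recursion yields
$$\alpha_k\le\frac{(N-k)\psi_k-\sum_{j>k}\psi_j}{\sqrt{(N-k+1)(N-k)}}.$$
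The right sides are the coordinates of $\psi$ in an orthonormal basis of the vectors with sum zero. The Laplacian of the path on $N$ vertices has spectral gap $2(1-\lambda)$. Hence
$$\|f\|_2^2\le\sum_k\psi_k^2\le\frac1{1-\lambda}\sum_k\beta_k^2.$$
With (S8), this gives $\|\Pi_of\|_2^2+\|\Pi_ef\|_2^2\le(1+\lambda)\|f\|_2^2$.

Finally, take mean-zero unit vectors $g=\Pi_og$ and $h=\Pi_eh$ with $c=\langle g,h\rangle\ge0$. The choice $f=g+h$ gives $2(1+c)^2\le2(1+\lambda)(1+c)$. Thus $c\le\lambda$, which proves the second assertion. ∎

## IV. Proof of the finite-depth variance formula (Theorem 1)

The operators $\gamma_S=i^{\lfloor|S|/2\rfloor}c^S$ are Hermitian and orthogonal, and they square to the identity. Expand
$$\rho=\sum_S\frac{r_S\gamma_S}{\sqrt d},\qquad O=\sum_T\frac{o_T\gamma_T}{\sqrt d},\qquad U\gamma_SU^\dagger=\sum_TA_{TS}\gamma_T.$$
Then $\ell_{\boldsymbol\theta}=\sum_{S,T}r_So_TA_{TS}$.

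The gate $g_k(\theta)$ fixes $\gamma_S$ unless $|S\cap\{k,k+1\}|=1$. In that case it maps $\gamma_S$ to $\cos2\theta\,\gamma_S\pm\sin2\theta\,\gamma_{s_kS}$. Thus $A_{TS}$ is a signed sum over paths from $S$ to $T$, with one factor $1$, $\cos2\theta$ or $\sin2\theta$ for each gate. These three functions are orthogonal, with mean squares $1$, $\frac12$ and $\frac12$. In particular, $\mathbb E[A_{TS}^2]=K(S,T)$.

A path has nonzero mean only if all its factors are $1$. Since every generator occurs, this forces $S\in\{\emptyset,[N]\}$. These two terms of the loss are constant and give the stated mean.

The product of two paths has nonzero mean only if they use the same factor at every gate. Their symmetric difference is then constant along the circuit, and it meets every pair $\{k,k+1\}$ in an even number of points. It must therefore be $\emptyset$ or $[N]$. Hence $\mathbb E[A_{TS}A_{T'S'}]=0$ unless $(S',T')$ is $(S,T)$ or $(\bar S,\bar T)$.

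The operator $i^{|S|\bmod2}P\gamma_S$ is Hermitian, so it equals $\epsilon_S\gamma_{\bar S}$ for a sign $\epsilon_S$. Because $U$ commutes with $P$, we have $A_{\bar T\bar S}=\epsilon_S\epsilon_TA_{TS}$. Also $\mathcal P_S(\rho)=r_S^2$ and $\mathcal C_S(\rho)=\epsilon_Sr_Sr_{\bar S}$, and similarly for $O$. Expanding the square of the nonconstant part of the loss now gives (2). ∎

Since $K(\bar S,\bar T)=K(S,T)$, Eq. (2) can be written as a sum of nonnegative terms:
$$\operatorname{Var}_{\boldsymbol\theta}[\ell_{\boldsymbol\theta}]=\frac12\sum_{0<|S|=|T|<N}K(S,T)\big(r_So_T+\epsilon_S\epsilon_Tr_{\bar S}o_{\bar T}\big)^2.\tag{S9}$$

## V. Proof of the depth threshold (Theorem 2)

Equation (1) is (S9) with the uniform kernel. Comparing the two sums term by term shows that
$$\Delta_L=\max_{0<\kappa<N}\ \max_{|S|=|T|=\kappa}\Big|\tbinom N\kappa K_L(S,T)-1\Big|,$$
where equality is attained by $\rho=(\mathbb 1+\gamma_S)/d$ and $O=\gamma_T$. On functions of $\kappa$-subsets, with the counting inner product, $K_L(S,T)=\langle\delta_T,(Q_eQ_o)^L\delta_S\rangle$.

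### A. Upper bound

This function space is the multiplicity-free sum of the representations $(N-m,m)$ with $0\le m\le\min(\kappa,N-\kappa)$ [15]. The term $m=0$ consists of the constants. The projection $E_m$ onto the $m$th term has rank at most $\binom Nm$, and its diagonal is constant by transitivity. Hence $\|E_m\delta_S\|^2\le\binom Nm/\binom N\kappa$. Cauchy–Schwarz and Lemma 1, applied to the $2L-1$ factors of $(Q_eQ_o)^L$, give the upper bound in (3).

Put $\tau=(2L-1)\pi^2/(8n^2)$ and $x=m/n\le1$. The $m$th summand in (3) is at most
$$\binom Nm e^{-m\tau/(1+x)^2}.\tag{S10}$$
In particular, $1+\Delta_L\le(1+e^{-\tau/4})^N$, which proves Corollary 1.

The sufficient condition in Theorem 2 reads $\tau\ge\ln n+4\ln(81/\varepsilon)$. Using $\binom Nm\le(2e/x)^m$, the $m$th root of (S10) is then at most
$$\frac{2e}x\,n^{-1/(1+x)^2}\cdot\frac\varepsilon{81}.$$
If $x\le1/\ln n$, the inequality $(1+x)^{-2}\ge1-2x$ bounds the factor in front of $\varepsilon/81$ by $2e^3/m$. If $x>1/\ln n$, that factor is at most $2e(\ln n)n^{-1/4}\le8$. Since $2e^3<81/2$, we obtain $\Delta_L\le\sum_{m\ge1}(\varepsilon/2)^m\le\varepsilon$.

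### B. Lower bound

We use the slowest density mode, as in Wilson's method [20]. Let $\kappa=2\lfloor n/2\rfloor$ and $S=[\kappa]$. Then $Q_o\delta_S=\delta_S$, so
$$K_L(S,S)=\langle\delta_S,(Q_oQ_eQ_o)^L\delta_S\rangle.\tag{S11}$$
Set $\varphi_{2j-1}=\varphi_{2j}=\cos\frac{(2j-1)\pi}N$ and $\Phi(T)=\sum_{j\in T}\varphi_j$. The identity $\cos(z-\frac\pi N)+\cos(z+\frac\pi N)=2\lambda\cos z$, together with $\varphi_1=\lambda=-\varphi_N$, gives $Q_oQ_eQ_o\Phi=\lambda^2\Phi$.

We have $\sum_j\varphi_j=0$ and $\sum_j\varphi_j^2=n$. Over uniform $\kappa$-subsets, $\Phi$ therefore has mean zero, and
$$\mathbb E\Phi^2=\frac{\kappa(N-\kappa)}{N(N-1)}\,n\le\frac{n^2}{4n-2},\qquad\Phi(S)=\frac{\sin(\kappa\pi/N)}{\sin(\pi/N)}.$$
For $n\ge3$, the bound $\sin^2(\kappa\pi/N)\ge\frac34$ gives $\Phi(S)^2/\mathbb E\Phi^2\ge3(4n-2)/\pi^2\ge n$. For $n=2$, the ratio equals $3$.

The operator in (S11) is positive semidefinite. Keeping only the constants and $\Phi$ in its spectral decomposition gives
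$$\tbinom N\kappa K_L(S,S)\ge1+n\lambda^{2L}.$$
This proves the lower bound in (3). The necessary depth follows from $-2\ln\lambda\le\tan^2(\pi/N)$ and $\cot^2(\pi/N)\ge N^2/\pi^2-1$. ∎

## VI. Proof of the pointwise comparison (Theorem 3)

We follow the standard route from hypercontractivity to uniform mixing [21]. On a continuous group, it needs an additional estimate to pass from $L^q$ to $L^\infty$. We obtain this from a description of the Haar measure due to Hurwitz and, for brickworks, to Braccia et al. [8]. We include a proof, based on their rearrangement idea, to fix conventions.

**Supplemental Lemma 3.** *Suppose that $r=\binom N2$ successive adjacent swaps, at positions $k_1,\dots,k_r$, reverse the list $(1,\dots,N)$. Let $h_l>0$ be the difference of the two entries exchanged at step $l$. If the $\phi_l\in[0,2\pi]$ are independent with densities proportional to $|\sin\phi_l|^{h_l-1}$, then $R_{k_r}(\phi_r)\cdots R_{k_1}(\phi_1)$ is Haar distributed on $\mathrm{SO}(N)$.*

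*Proof.* Consider first the sequence $(1,\dots,N-1,1,\dots,N-2,\dots,1)$. Its first $N-1$ rotations make the last row uniform on the sphere, by spherical coordinates. By induction, the remaining rotations form an independent Haar element of $\mathrm{SO}(N-1)$. The product is therefore Haar distributed.

Any two admissible sequences are related by commutations and braid moves $(k,k+1,k)\leftrightarrow(k+1,k,k+1)$ [22]. Commutations clearly preserve the law of the product. A braid move changes the three differences from $(a,a+b,b)$ to $(b,a+b,a)$. On each side of the move, the three angles are Euler angles of a matrix $B\in\mathrm{SO}(3)$, and the Haar density is proportional to the absolute sine of the middle angle. Also, $|B_{31}|$ and $|B_{13}|$ are the products of this absolute sine with those of the outer angles. On both sides, the law of $B$ is thus proportional to $|B_{31}|^{a-1}|B_{13}|^{b-1}dB$. ∎

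**Supplemental Lemma 4.** *For $q=2n^3$, both $W^n$ and $(W^*)^n$ have $L^q\to L^\infty$ norm at most $4^{2/3}$.*

*Proof.* The gate positions in $n$ layers form the odd–even transposition sorting network. Its $n(2n-1)=\binom N2$ swaps reverse the list, in either time direction. Let $w$ be the density of the angles in Supplemental Lemma 3 relative to uniform angles. Then $w\ge\prod_l|\sin\phi_l|^{h_l-1}$. For a function $f$ of the flag, Hölder's inequality and Supplemental Lemma 3 give
$$\|W^nf\|_\infty\le\|f\|_q\,\big(\mathbb E\,w^{-1/(q-1)}\big)^{(q-1)/q}.$$
The bound $\sin\phi\ge2\phi/\pi$ on $[0,\pi/2]$ gives $\mathbb E|\sin\phi|^{-1/2}\le2$. By Jensen's inequality, $\mathbb E|\sin\phi|^{-s}\le4^s$ for $0\le s\le\frac12$. This applies to each $s=(h_l-1)/(q-1)$. Every pair of entries is exchanged exactly once, so $\sum_l(h_l-1)=\binom N3\le4n^3/3$. The norm is thus at most $4^{4n^3/(3q)}=4^{2/3}$. The same argument applies to $W^*$. ∎

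To prove the theorem, let $L_1=\lceil(3n^2\ln n+1)/2\rceil$. Then $2(1-n^{-2})^{-(2L_1-1)}\ge2n^3$. Lemma 2, applied to the $2L_1-1$ factors of $W^{L_1}$, shows that this operator and its adjoint are contractions from $L^2$ to $L^{2n^3}$. With $L_0=L_1+n$, Supplemental Lemma 4 and duality give
$$\|W^{L_0}\|_{2\to\infty}\le4^{2/3},\qquad\|W^{L_0}\|_{1\to2}\le4^{2/3}.$$
Put $L_2=L-2L_0$. Condition (4) ensures that $L_2\ge(4n^2/\pi^2)\ln(7/\varepsilon)+1$. Since $W^L-\Pi_G=W^{L_0}(W^{L_2}-\Pi_G)W^{L_0}$, the second part of Lemma 2 gives
$$\|W^L-\Pi_G\|_{1\to\infty}\le4^{4/3}\lambda^{2L_2-1}\le7e^{-(2L_2-1)\pi^2/(8n^2)}\le\varepsilon.$$
For continuous $f\ge0$, the function $W^Lf$ is continuous, so we may evaluate this bound at the identity. We obtain $|\int f\,d\mu_L-\int f\,d\mu|\le\varepsilon\int f\,d\mu$, which is the claimed inequality of measures. ∎

For Corollary 2, integrate $F(\ell)$ against the nonnegative measures $\mu_L-(1-\varepsilon)\mu$ and $(1+\varepsilon)\mu-\mu_L$. Integrating the channel $U^{\otimes t}(\cdot)U^{\dagger\otimes t}$ against them gives completely positive maps, which is the definition of a relative-error design. The lower bound on the depth follows from Theorem 2 by taking $F$ to be the squared deviation from the mean. ∎

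## VII. Variance of a half-chain $Z$ string

We prove (5). Here $O=\pm\gamma_S$, with $S=[\kappa]$ as in Section V B. Since $\mathcal P_S(\rho)\mathcal P_S(O)=1$ and $O$ has no coherences, Theorem 1 gives $\operatorname{Var}_L\ge K_L(S,S)$.

Let $\nu$ be the law of the image of $S$ after $L$ alternating half-layers, starting with an even one. Splitting (S11) at its middle projection gives $K_L(S,S)=\sum_T\nu(T)^2$. By Jensen's inequality, this is at least $e^{-H(\nu)}$, where $H$ is the Shannon entropy. Let $p_j$ be the probability that the occupation of site $j$ differs from its initial value. Entropy is subadditive and the binary entropy of $p$ is at most $2\sqrt p$, so $H(\nu)\le2\sum_j\sqrt{p_j}$.

Trace the content of site $j$ backwards through the permutation. The index of the gate it occupies performs a simple random walk on $\{0,\dots,N\}$, reflected at the ends, where $0$ and $N$ stand for the two idle boundary sites. For the occupation to change, the traced site must move a distance of at least $|j-\kappa|$. Hoeffding's inequality for the unfolded walk gives
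$$p_j\le2\exp\!\big[-(|j-\kappa|-1)^2/(2L)\big]\qquad(j\ne\kappa).$$
Summing over $j$ yields $H(\nu)\le C\sqrt L$, which proves (5). ∎
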